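\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Estimation of Quantiles with Missing Outcomes\\ under Integrated Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a smoothed doubly robust estimator for the quantiles of an outcome missing at random. The efficiency theorem of D\'iaz, like its successors for arbitrary learners, requires a product of two errors to be $o_P(n^{-1/2})$: that of the propensity score, and that of the conditional distribution function \emph{at the unknown quantile}. We replace this condition by two integrated error rates, $n^{-a}$ for the propensity score and $n^{-b}$ for the conditional quantile function. If $a+b>1/2$, the estimator is efficient at almost every quantile level, with no Donsker condition and no conditional density. We bound the Hausdorff dimension of the exceptional levels by an explicit function of $a$, $b$ and the smoothness of the marginal distribution. When this function is negative, there are no exceptional levels. When it is positive, no estimator based on the data and the fitted nuisance functions can lower it, even for a distribution that is fixed as $n$ grows. For smooth marginals, the estimator is efficient at every level in a range of rates where the cross-fitted augmented inverse probability weighted estimator need not be $\sqrt n$-consistent. We also find the minimax rate for the median.
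\end{abstract}

\noindent{\it Key words:} Quantile effects, double robustness, structure-agnostic estimation, Hausdorff dimension.

\section{Introduction}

Quantiles of an incompletely observed outcome are needed whenever a mean is a poor summary, as it often is for earnings, medical costs and customer spending. Quantile treatment effects lead to the same problem, since each potential outcome is missing in one arm. D\'iaz \cite{diaz} constructed a targeted maximum likelihood estimator (TMLE) for such a quantile $\theta$. His main theorem gives efficiency under a Donsker condition and the rate condition
\begin{equation}\label{eq:old}
\|\hat e-e_0\|\;\|\hat G(\theta\mid\cdot)-G_0(\theta\mid\cdot)\|=o_P(n^{-1/2}),
\end{equation}
where $e_0$ is the propensity score and $G_0$ is the conditional distribution function of the outcome.

Our work is motivated by two ways in which (\ref{eq:old}) asks for more than its counterpart for a mean. First, it concerns a single unknown value of the outcome, whereas conditional distributions are usually fitted and selected with a loss integrated over all values. Second, an indicator can be much harder to predict than the outcome. Suppose that $Y=X$ is uniform on $[0,1]$ and the fitted model predicts $X+r$. The prediction error is $r$, but the second factor in (\ref{eq:old}) is $\sqrt r$. The synthetic design in \cite{diaz} also has little noise: its residual standard deviation is $1$ and its marginal standard deviation is about $36$.

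We ask what can be achieved when all that is known is that $\hat e$ and the fitted conditional quantile function converge in $L_2$, at rates $n^{-a}$ and $n^{-b}$. Table~\ref{tab} shows the answer for $a=b$. In it, $s\ge1$ is the smoothness of the \emph{marginal} distribution function, a function of one variable. No smoothness in the covariates is assumed. The thresholds in the last two rows are sharp. Both come from one formula for the dimension of the set of levels at which efficiency can fail.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Any conditional law & Bounded conditional density\\
\hline
Rates imply (\ref{eq:old}) & $3/8$ & $3/10$\\[2pt]
Efficient at every level & $\min\{\frac38,\frac14+\frac1{4s}\}$ & $\min\{\frac3{10},\frac14+\frac1{8s}\}$\\[2pt]
Exceptions have dimension $<1$ & $1/4$ & $1/4$\\
\hline
\end{tabular}
\caption{The value that $a$ must exceed when both integrated errors are $O_P(n^{-a})$.}
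\label{tab}
\end{table}

Section~\ref{sec:lit} reviews earlier results. Section~\ref{sec:not} sets up the problem and bounds the bias of the doubly robust score. Section~\ref{sec:est} defines the estimator and states the efficiency theorems. Section~\ref{sec:low} gives the lower bounds and a comparison with the usual estimator, and Section~\ref{sec:end} discusses limitations. Proofs are in the Appendix.

\section{Related Work}\label{sec:lit}

Firpo \cite{firpo} obtained efficient quantile treatment effects by weighting with a series estimate of the propensity score. Zhang et al.\ \cite{zhang12} proposed the augmented inverse probability weighted (AIPW) estimator. After \cite{diaz}, Kallus, Mao and Uehara \cite{kallus} removed the Donsker condition by cross-fitting \cite{dml} and showed that the outcome regression need only be fitted at a preliminary estimate of the quantile. Belloni et al.\ \cite{belloni} treat the quantile process, and Cheng and Li \cite{cheng} treat a broad family of causal quantiles. The rate conditions for doubly robust estimators in this literature concern conditional distribution functions at or near the target.

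Zhang, Liu and Zhang \cite{zhang26} go beyond the product condition with higher-order influence functions. They assume H\"older smoothness of the nuisance functions in the covariates. Neither their results nor ours contain the other.

The closest lower bounds are the structure-agnostic ones of Balakrishnan, Kennedy and Wasserman \cite{bkw} and Jin and Syrgkanis \cite{jin}, in which only the accuracy of the initial estimators is known. For functionals such as the average treatment effect, they show that the usual first-order estimator is minimax optimal. We use their framework and find that, for quantiles under integrated errors, the usual estimator can be suboptimal by a power of $n$.

The ingredients of our estimator are known. Kernel smoothing of quantile estimators is classical \cite{azzalini,falk}, where its benefit is of second order. It has also been combined with doubly robust scores \cite{kim,unmeasured}. We invert by the rearrangement of \cite{cfg}. In the lower bounds, the random signs follow \cite{rr,robins09}, and the superposition of scales to obtain a fixed distribution follows \cite{rb,antos}. The covering and Cantor set arguments are standard in the study of exceptional points \cite{orey,jaffard}. To our knowledge, the efficiency region, the dimension formula and the minimax rates below are new.

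\section{Notation and Estimation Problem}\label{sec:not}

We observe $n$ independent copies of $Z=(X,M,MY)\sim P_0$, where $M$ is binary and independent of $Y$ given $X$. The covariate space is arbitrary. Let $e_0(x)=P_0(M=1\mid X=x)$. Let $G_0(\cdot\mid x)$ and $Q_0(\cdot\mid x)$ be the conditional distribution and quantile functions of $Y$, and put $\eta_0=(G_0,e_0)$. All propensity scores, true or fitted, take values in $[c_0,1]$ for some $c_0>0$. We write $\Pn$ for the empirical measure and $\|\cdot\|$ for the $L_2(P_0)$ norm. The letter $C$ denotes a constant that does not depend on $n$ or on the fitted functions.

The target is $\theta_q=\inf\{y:F_0(y)\ge q\}$, where $F_0(y)=E\,G_0(y\mid X)$. We consider quantiles in a bounded range, which we rescale to be $I=[1/4,3/4]$. We assume that $F_0$ is continuous on $[0,1]$. Nothing is assumed about its tails.

Fix $s\ge1$. A level $q$ is \emph{$s$-regular} if $\theta_q$ is interior to $I$ and
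\[
F_0(\theta_q+t)=q+T(t)+o(|t|^s)\qquad(t\to0)
\]
for a polynomial $T$ of degree at most $s$ with $T(0)=0$ and $f_q:=T'(0)>0$. For $s=1$ this only says that $F_0$ has a positive derivative at $\theta_q$. If $F_0$ has a density, almost every level with $\theta_q\in I$ is $1$-regular.

We distinguish two cases by an index $\kappa$. In case $\kappa=1$ the conditional law is unrestricted and may be degenerate. In case $\kappa=2$ the functions $G_0(\cdot\mid x)$ are Lipschitz on $[0,1]$, uniformly in $x$.

For $\eta=(G,e)$, with $G$ a conditional distribution function, define the score and its drift by
\[
\psi_{\eta,y}(Z)=\frac{M}{e(X)}\{\one(Y\le y)-G(y\mid X)\}+G(y\mid X),
\qquad B(y)=P_0\psi_{\eta,y}-F_0(y).
\]
The next statement is Lemma~1 of \cite{diaz}, together with the identity that proves his Lemma~2.

\begin{lemma}[Influence Function and Drift]\label{lem:eif}
The efficient influence function of $\theta_q$ in the nonparametric model is $D_q=-(\psi_{\eta_0,\theta_q}-q)/f_q$. With $w=e_0/e-1$,
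\[
B(y)=E\big[w(X)\{G_0(y\mid X)-G(y\mid X)\}\big].
\]
\end{lemma}

We call an estimator \emph{efficient at $q$} if it equals $\theta_q+\Pn D_q+o_P(n^{-1/2})$.

Let $Q$ be the conditional quantile function of $G$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Let $\xi_0$ and $\xi$ be $Q_0(U\mid X)$ and $Q(U\mid X)$, both clipped to $[0,1]$. The errors of $\eta$ are
\[
\eps=\|e-e_0\|,\qquad r=\{E(\xi-\xi_0)^2\}^{1/2},\qquad
\delta(y)=\|G(y\mid\cdot)-G_0(y\mid\cdot)\|.
\]
Condition (\ref{eq:old}) is about $\eps\,\delta(\theta)$. Our assumptions will be about $\eps$ and $r$.

Fix a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for all integers $1\le j\le s$. For a function $g$ of $y$ and $h\ge0$, put $g_h(y)=\int K(t)g(y+ht)\,dt$. The following measures on $[0,1]$ record where on the outcome scale the errors occur:
\begin{gather*}
\mu_1(A)=E\{|w(X)|\,|\xi-\xi_0|\,\one(\xi_0\in A)\},\qquad
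\nu(A)=E\{w(X)^2\one(\xi_0\in A)\},\\
\mu_2(A)=\int_{A\cap[1/8,7/8]}\delta(v)^2\,dv .
\end{gather*}
For a measure $\mu$ on $[0,1]$, write $|\mu|$ for its mass and
\[
\Pi_\ell\mu(y)=\int\frac{\mu(dv)}{\ell+|v-y|}.
\]

\begin{lemma}[Local Bounds for the Drift]\label{lem:drift}
We have $|\mu_1|\le C\eps r$, $|\nu|\le C\eps^2$ and $|\mu_2|\le Cr^\kappa$. Let $y\in I$, $0\le h\le1/16$, $\ell\ge h$ and $\ell>0$. Then
\begin{equation}\label{eq:d1}
|B_h(y)|\le C\,\Pi_\ell\mu_1(y)+C\,E\{|w(X)|\one(|\xi_0-y|\le2\ell)\},
\end{equation}
and in case $\kappa=2$ also
\begin{equation}\label{eq:d2}
|B_h(y)|\le C\eps\{\Pi_\ell\mu_2(y)\}^{1/2}+C\eps\ell .
\end{equation}
If $\ell=h$, the second term may be omitted from both bounds.
\end{lemma}

The last sentence describes what smoothing gains. Its cost is the bias $F_{0,h}-F_0$, which involves only the marginal distribution.

\section{Smoothed Doubly Robust Estimator}\label{sec:est}

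The estimator is computed as follows.
\begin{enumerate}
\item \textit{Initialize.} Split the sample into two halves. Let $N$ be the largest power of two not exceeding $n/2$. For each half, fit $\hat\eta=(\hat G,\hat e)$ on $N$ observations of the other half, using the same learners both times.
\item \textit{Average.} Compute $\hat F(y)=n^{-1}\sum_i\psi_{\hat\eta_i,y}(Z_i)$, where $\hat\eta_i$ is the fit assigned to the half containing $Z_i$.
\item \textit{Smooth.} Compute $\hat F_h$ with $h=n^{-1/(2s)}/16$.
\item \textit{Invert.} Set $\hat\theta_q=\frac14+\int_I\one\{\hat F_h(y)<q\}\,dy$.
\end{enumerate}
No iteration is needed, and $\hat\theta_q$ is nondecreasing in $q$. Let $\bar B$ be the average of the drifts of the two fits, weighted by the sizes of the halves. The first theorem is the analogue of D\'iaz's theorem for this estimator, with the smoothed drift in place of the drift.

\begin{theorem}[Asymptotic Expansion]\label{th:exp}
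Let $q$ be $s$-regular and $\theta=\theta_q$. Allow any training size $N$ and any bandwidth $0\le h\le n^{-1/(2s)}/16$. Let $\eta_1=(G_1,e_1)$ be such that $E\,G_1(\cdot\mid X)$ is continuous at $\theta$. Assume that
\begin{enumerate}[(i)]
\item for both fits, $\|\hat e-e_1\|=o_P(1)$, and the integral of $\|\hat G(v\mid\cdot)-G_1(v\mid\cdot)\|^2$ over some neighborhood of $\theta$ is $o_P(1)$;
\item for some $R_n=O_P(n^{-1/2})$,
\[
\sup_{y\in I}\frac{|\bar B_h(y)-R_n|}{n^{-1/2}+|y-\theta|}=o_P(1).
\]
\end{enumerate}
Then
\[
\hat\theta_q-\theta=-f_q^{-1}\{(\Pn-P_0)\psi_{\eta_1,\theta}+R_n\}+o_P(n^{-1/2}).
\]
In particular, $\hat\theta_q$ is efficient at $q$ if $\eta_1=\eta_0$ and $R_n=0$.
\end{theorem}

The choice $h=0$ recovers the familiar result. For consistent fits, (ii) then holds with $R_n=0$ if (\ref{eq:old}) holds uniformly near $\theta$. It also holds if (\ref{eq:old}) holds at $\theta$ and $\hat G$ and $G_0$ are uniformly Lipschitz in $y$. When one limit is misspecified, $R_n$ is the term that \cite{diaz} assumes to be asymptotically linear.

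Our main result does not require (\ref{eq:old}). For $a,b\in(0,1/2)$ with $a+b\ge1/2$, define
\begin{equation}\label{eq:dim}
m=\kappa\Big(a+b-\frac12\Big),\qquad
\gamma=\min\Big\{\frac1{2s},\;b-\frac m2\Big\},\qquad
d=1-\frac m\gamma .
\end{equation}
Note that $\gamma>0$, and that $d<1$ exactly when $a+b>1/2$.

\begin{theorem}[Efficiency under Integrated Error Rates]\label{th:main}
Suppose that the learners, trained on $N$ observations, have errors $\eps=O_P(N^{-a})$ and $r=O_P(N^{-b})$, where $a,b\in(0,1/2)$ and $a+b>1/2$. Let $\mathcal E$ be the set of $s$-regular levels at which the estimator of steps 1--4 is not efficient.
\begin{enumerate}[(a)]
\item The Hausdorff dimension of $\mathcal E$ is at most $\max(d,0)$. In particular, $\mathcal E$ has Lebesgue measure zero.
\item The set $\mathcal E$ is empty if $d<0$, that is, if
\begin{equation}\label{eq:region}
a+\frac{\kappa b}{3}>\frac12\qquad\text{or}\qquad a+b>\frac12+\frac1{2\kappa s}.
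\end{equation}
\end{enumerate}
\end{theorem}

The estimator does not use $a$, $b$ or $\kappa$. With $s=1$, part (a) needs no smoothness beyond the existence of $f_q>0$, which the efficiency bound already requires. The first inequality in (\ref{eq:region}) is what (\ref{eq:old}) yields through the bound $\delta(\theta)\le Cr^{\kappa/3}$; see Appendix~\ref{app:drift}. The second inequality is the gain from smoothing. If $F_0$ is infinitely differentiable, a large enough $s$ gives efficiency at every level with positive density for any given $a+b>1/2$.

\subsection{Initial Estimators}

Any learner that returns a conditional distribution may be used, including one that returns a point mass. The quantity $r^2$ is the integrated squared error of the clipped conditional quantile function. Such errors are bounded for neural quantile regression in \cite{shen}. In a location model with a known error law, $r$ is at most the $L_2$ error of the regression function.

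The proof of Theorem~\ref{th:main} uses $r$ only to bound $|\mu_1|$ and $|\mu_2|$, so weaker errors suffice. In case $\kappa=1$, one may replace $r$ by $\|E(|\xi-\xi_0|\mid X)\|$, the $L_2$ norm of the conditional $1$-Wasserstein distance. In case $\kappa=2$, one may replace $r^2$ by $\int_0^1\delta(v)^2dv$. This is at most the excess risk under the continuous ranked probability score, which is studied in \cite{pic}.

\subsection{Confidence Intervals and Causal Effects}

Intervals can be formed without estimating a density. Let $\hat v=n^{-1}\sum_i\{\psi_{\hat\eta_i,\hat\theta_q}(Z_i)-q\}^2$, let $z$ be the $1-\alpha/2$ standard normal quantile, and put $q_\pm=q\pm z(\hat v/n)^{1/2}$.

\begin{corollary}\label{cor:ci}
If the conditions of Theorem~\ref{th:exp} hold with $\eta_1=\eta_0$ and $R_n=0$, then $[\hat\theta_{q_-},\hat\theta_{q_+}]$ has asymptotic coverage $1-\alpha$. Its length times $\sqrt n$ converges in probability to $2z\|D_q\|$.
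\end{corollary}

The proof of Theorem~\ref{th:main} verifies these conditions outside a set of levels of the stated size. For the effect of a binary treatment on a population quantile, under ignorability and overlap, apply the estimator to each arm and subtract. The exceptional set is contained in the union of those of the two arms, so the larger of the two dimension bounds applies.

\section{Lower Bounds and Comparison with AIPW}\label{sec:low}

\subsection{The Dimension Is Exact}

In the next theorem, a \emph{procedure} $T_n(q)$ is a jointly measurable function of $q$ and the sample. It may depend in any way on the fitted pairs $\hat\eta_N$ for all training sizes $N\le n$, and on $a,b,s,\kappa$. As in \cite{bkw,jin}, it has no other knowledge of the learners.

\begin{theorem}[Lower Bound at a Fixed Distribution]\label{th:low}
Let $a,b\in(0,1/2)$ satisfy $a+b\ge1/2$ and $d>0$. For every procedure there are a distribution $P_0$ of case $\kappa$, not depending on $n$, and nonrandom fits $\hat\eta_N$ with the following properties.
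\begin{enumerate}[(a)]
\item All propensity scores lie in $[1/4,3/4]$, every level in $(1/3,2/3)$ is $s$-regular, and the errors are $\eps=O(N^{-a})$ and $r=O(N^{-b})$.
\item The set of $q\in(1/3,2/3)$ at which $\sqrt n\{T_n(q)-\theta_q\}$ is not bounded in probability contains $1/2$ and has Hausdorff dimension at least $d$.
\end{enumerate}
\end{theorem}

Thus the dimension in Theorem~\ref{th:main} cannot be lowered, even if one asks only for $\sqrt n$-consistency. Apart from its boundary, (\ref{eq:region}) is also necessary for guaranteed efficiency at the median.

\subsection{Minimax Rate}

Fix $\hat\eta$ with $\hat e\ge1/4$, and let $\eps,r\in(0,1]$ now denote given bounds. Let $\mathcal P_\kappa(\hat\eta)$ consist of the distributions such that:
\begin{itemize}
\item $e_0\ge1/4$, and the two errors of $\hat\eta$ are at most $\eps$ and $r$;
\item $\theta_{1/2}\in I$, and $F_0$ has a density between $1/2$ and $2$ on $[0,1]$;
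\item on $[0,1]$, the derivative of $F_0$ of order $j=\lceil s\rceil-1$ is $(s-j)$-H\"older with constant $2$;
\item if $\kappa=2$, each $G_0(\cdot\mid x)$ is $2$-Lipschitz on $[0,1]$.
\end{itemize}

\begin{theorem}[Minimax Rate for the Median]\label{th:mm}
Let the covariate space be $[0,1]^2$. Up to constants depending only on $s$,
\[
\sup_{\hat\eta}\;\inf_{T_n}\;\sup_{P_0\in\mathcal P_\kappa(\hat\eta)}E|T_n-\theta_{1/2}|\asymp n^{-1/2}+\rho_\kappa,
\]
where
\[
\rho_1=\min\big\{\eps r^{1/3},\,(\eps r)^{\frac s{s+1}},\,r^{\frac{2s}{2s+1}}\big\},\qquad
\rho_2=\min\big\{\eps r^{2/3},\,(\eps r)^{\frac{2s}{2s+1}}\big\}.
\]
Steps 2--4 attain this rate with a bandwidth chosen from $\eps,r,s,\kappa$.
\end{theorem}

\subsection{Comparison with the AIPW Estimator}

The usual estimator can fail in the new part of the region (\ref{eq:region}), even for a very simple distribution.

\begin{proposition}\label{pr:aipw}
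Let $X$, $M$ and $Y$ be independent and uniform on $\{-1,1\}$, $\{0,1\}$ and $[0,1]$, respectively. Let $a,b\in(0,1/2)$ satisfy $a+2b/3<1/2<a+b$. There are fits with $\eps=O(N^{-a})$ and $r=O(N^{-b})$ such that every $\tilde\theta$ with $\hat F(\tilde\theta)=1/2+O_P(n^{-1/2})$ has error of exact order $n^{-(a+2b/3)}$ in probability.
\end{proposition}

For example, if $a=b=0.28$, the cross-fitted AIPW median has error of order $n^{-7/15}$. With the same data and the same fits, our estimator with $s=5$ is efficient at every level in $(1/4,3/4)$.

\section{Concluding Remarks}\label{sec:end}

The condition $a+b>1/2$, familiar from the estimation of means, suffices for almost every quantile. It does not suffice for every quantile, because the errors of the learners can concentrate near a few values of the outcome. Formula (\ref{eq:dim}) measures how many such values there can be, and how many of them marginal smoothness removes.

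The results have limits. They assume that the propensity score is bounded away from zero, and the user must supply $s$. The estimator is not a TMLE. At $d=0$ we show that the exceptional set has dimension zero, but do not decide whether it is empty. When a nuisance estimator is inconsistent, normality still requires an assumption on $R_n$, as in \cite{diaz}. Finally, the lower bounds do not apply to methods that use further structure in the covariates, such as those of \cite{zhang26}.

\appendix
\section{Proofs}

We will use one elementary inequality twice. If $G$ and $\tilde G$ are distribution functions and $v,v'\in[y-\tau,y+\tau]$, then
\begin{equation}\label{eq:br}
|\tilde G(v)-G(v')|\le G(y+2\tau)-G(y-2\tau)+\frac1\tau\int_{y-2\tau}^{y+2\tau}|\tilde G-G|.
\end{equation}
This holds because $\tilde G(v)$ lies between the averages of $\tilde G$ over $[y-2\tau,y-\tau]$ and $[y+\tau,y+2\tau]$.

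\subsection{Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
Since $\|w\|\le\eps/c_0$, the bound on $|\nu|$ is immediate, and the bound on $|\mu_1|$ follows from the Cauchy--Schwarz inequality.

Fix $x$, and let $\mathcal R$ be the set of $(v,u)\in[1/8,7/8]\times(0,1)$ with $u$ between $G_0(v\mid x)$ and $G(v\mid x)$. Up to a null set, these are the pairs with $v$ between $\xi_0$ and $\xi$, evaluated at $U=u$. So the area of $\mathcal R$ is at most $\int|\xi-\xi_0|\,du$, and $|\mu_2|\le E|\xi-\xi_0|\le r$.

In case $\kappa=2$ we have $|u-G_0(v\mid x)|\le C|\xi_0-v|$ on $\mathcal R$. Indeed, either $\xi_0\in(0,1)$ and $u=G_0(\xi_0\mid x)$, or $|\xi_0-v|\ge1/8$. Hence
\[
\int_{1/8}^{7/8}(G-G_0)^2(v\mid x)\,dv=2\iint_{\mathcal R}|u-G_0(v\mid x)|\,du\,dv\le C\int_0^1(\xi-\xi_0)^2du,
\]
which gives $|\mu_2|\le Cr^2$.

For (\ref{eq:d1}), let $\phi(v)=\int K(t)\one(v\le y+ht)\,dt$. This function is bounded by $C$, equals $1$ for $v\le y-h$, and equals $0$ for $v>y+h$. Clipping does not change its value, so Lemma~\ref{lem:eif} gives
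\[
B_h(y)=E[w(X)\{\phi(\xi_0)-\phi(\xi)\}].
\]
If $|\xi_0-y|>2\ell$ and $\phi(\xi_0)\ne\phi(\xi)$, then $|\xi-\xi_0|\ge|\xi_0-y|-\ell\ge(\ell+|\xi_0-y|)/3$. Therefore
\begin{equation}\label{eq:phi}
|\phi(\xi_0)-\phi(\xi)|\le\frac{C|\xi-\xi_0|}{\ell+|\xi_0-y|}
\end{equation}
whenever $|\xi_0-y|>2\ell$, and (\ref{eq:d1}) follows. If $\ell=h$, then $\phi$ is Lipschitz with constant $C/\ell$, so (\ref{eq:phi}) also holds when $|\xi_0-y|\le2\ell$. This removes the second term.

For (\ref{eq:d2}), start from $|B(v)|\le C\eps\delta(v)$. If $\ell=h$, the Cauchy--Schwarz inequality gives
\[
|B_h(y)|\le C\eps\{\mu_2([y-h,y+h])/h\}^{1/2}\le C\eps\{\Pi_h\mu_2(y)\}^{1/2}.
\]
If $h\le\ell\le1/16$ and $|v-y|\le\ell$, then (\ref{eq:br}) and Minkowski's inequality give
\begin{equation}\label{eq:del}
\delta(v)\le C\ell+\frac1\ell\int_{y-2\ell}^{y+2\ell}\delta\le C\ell+C\{\Pi_\ell\mu_2(y)\}^{1/2},
\end{equation}
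which proves (\ref{eq:d2}). For $\ell>1/16$ it follows from $|B_h|\le C\eps$.
\end{proof}

The bound $\delta(\theta)\le Cr^{\kappa/3}$ at a regular level is obtained by taking $\ell\asymp r^{2/3}$. For $\kappa=2$, use (\ref{eq:del}). For $\kappa=1$, use
$\delta(\theta)^2\le P(|\xi_0-\theta|\le\ell)+P(|\xi-\xi_0|\ge\ell)\le C\ell+r^2/\ell^2$.

\subsection{Theorem~\ref{th:exp} and Corollary~\ref{cor:ci}}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Write $f=f_q$ and $\Gn=\hat F_h-F_{0,h}-\bar B_h$. Given its fit, each half contributes to $\Gn(y)$ a centered average of bounded independent variables. Thus $E\,\Gn(y)^2\le C/n$ for all $y\in I$.

For each fit let $\Gamma_\tau=\sup_{|v-\theta|\le\tau}|\psi_{\hat\eta,v}-\psi_{\eta_1,\theta}|$. Apply (\ref{eq:br}) to $\hat G$ and $G_1$. By (i) and the continuity of $F_0$ and $E\,G_1(\cdot\mid X)$ at $\theta$, for each small fixed $\tau$,
\begin{equation}\label{eq:env}
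\|\Gamma_\tau\|\le\beta(\tau)+o_P(1),\qquad\text{where }\lim_{\tau\to0}\beta(\tau)=0.
\end{equation}
Chebyshev's inequality, applied conditionally on each fit, now gives for every nonrandom $y_n\to\theta$
\begin{equation}\label{eq:G}
\Gn(y_n)=(\Pn-P_0)\psi_{\eta_1,\theta}+o_P(n^{-1/2}).
\end{equation}

The kernel reproduces polynomials of degree at most $s$, and $h^s\le n^{-1/2}$. Hence, as $t\to0$ and $n\to\infty$,
\begin{equation}\label{eq:F}
F_{0,h}(\theta+t)=q+T(t)+o\{(|t|+h)^s\}=q+ft+o(|t|+n^{-1/2}).
\end{equation}
Also $F_{0,h}\to F_0$ uniformly on $I$, and $F_0$ is monotone. So there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:slope}
\frac{F_{0,h}(y)-q}{y-\theta}\ge3c\qquad\text{for all }y\in I\text{ with }|y-\theta|\ge n^{-1/2}.
\end{equation}

Put $\zeta_n=\sqrt n\{(\Pn-P_0)\psi_{\eta_1,\theta}+R_n\}=O_P(1)$. We compare
\begin{align*}
\sqrt n(\hat\theta_q-\theta)&=\int_{\sqrt n(I-\theta)}\big[\one\{\hat F_h(\theta+t/\sqrt n)<q\}-\one(t<0)\big]dt,\\
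-\zeta_n/f&=\int_{\mathbb R}\big[\one(ft+\zeta_n<0)-\one(t<0)\big]dt .
\end{align*}
Fix $A\ge1$. Consider the event that $|\zeta_n|\le fA$ and $|\bar B_h(y)|\le c|y-\theta|$ for all $y\in I$ with $|y-\theta|\ge A/\sqrt n$. By (ii), its probability tends to one as $n\to\infty$ and then $A\to\infty$. On this event, the second integrand vanishes for $|t|>A$. By (\ref{eq:slope}), the first can be nonzero there only if $\sqrt n|\Gn(\theta+t/\sqrt n)|\ge c|t|$. The expected measure of these $t$ is at most $\int_{|t|>A}Ct^{-2}dt\le C/A$.

For fixed $t$, (ii), (\ref{eq:G}) and (\ref{eq:F}) give
\[
\sqrt n\{\hat F_h(\theta+t/\sqrt n)-q\}=ft+\zeta_n+o_P(1).
\]
So, for any $\tau>0$, the two integrands differ with probability at most $P(|ft+\zeta_n|\le\tau)+o(1)$. By Fubini's theorem and dominated convergence, the expected measure of the set of $t\in[-A,A]$ at which they differ is at most $2\tau/f+o(1)$. Let $\tau\to0$ and then $A\to\infty$.
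\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Replacing the threshold $q$ by $q+u/\sqrt n$ replaces $\zeta_n$ by $\zeta_n-u$ in the preceding proof. Hence $\sqrt n(\hat\theta_{q+u/\sqrt n}-\hat\theta_q)\to u/f$ in probability for each fixed $u$. By monotonicity in $u$, this extends to random $u$ converging in probability to a constant. Finally, (\ref{eq:env}), the consistency of $\hat\theta_q$ and the boundedness of the scores give $\hat v\to f^2\|D_q\|^2$ in probability. This limit is at least $q(1-q)$. Both claims follow from the central limit theorem.
\end{proof}

\subsection{Theorem~\ref{th:main}}

\begin{proof}
The set $\mathcal E$ does not depend on $(a,b)$, and $d$ is continuous in $(a,b)$. We may therefore decrease $a$ and $b$ slightly and assume, writing $N=2^k$, that the event
\[
\mathcal A_N=\{\eps\le N^{-a}/k,\ r\le N^{-b}/k\}
\]
has probability tending to one. The two fits have the same law, which depends on $n$ only through $N\asymp n$. It is enough to treat one of them.

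\emph{Step 1: the exceptional set.} Put $\ell=N^{-\gamma}$, so that $\ell\ge h$, and define
\[
\mu=N^{a+b}\mu_1+N^{2a}\nu\quad(\kappa=1),\qquad\mu=N^{2b}\mu_2\quad(\kappa=2).
\]
By Lemma~\ref{lem:drift}, $|\mu|\le C/k^2$ on $\mathcal A_N$. Averaging over the training sample gives a nonrandom function $\Lambda_N(y)=E\{\one_{\mathcal A_N}\Pi_\ell\mu(y)\}$. It satisfies
\[
\int_0^1\Lambda_N\le\frac{C\log(1+1/\ell)}{k^2}\le\frac Ck,
\qquad\Lambda_N(y')\ge\frac{\Lambda_N(y)}2\ \text{ if }|y-y'|\le\ell .
\]
Let $E_N=\{y\in I:\Lambda_N(y)>N^m/\sqrt k\}$. On a grid interval of length $\ell$ that meets $E_N$, the integral of $\Lambda_N$ is at least $\ell N^m/(2\sqrt k)$. For large $N$, the number of such intervals is therefore at most $CN^{-m}/\ell=C\ell^{-d}$.

Let $E_\infty$ be the set of points belonging to infinitely many $E_{2^k}$. If $d<0$, then $E_N$ is eventually empty, and so is $E_\infty$. If $d\ge0$ and $d'>d$, the grid intervals from stages $k\ge k_0$ cover $E_\infty$. The sum of the $d'$-th powers of their lengths is at most $C\sum_{k\ge k_0}2^{-k\gamma(d'-d)}$, which tends to zero. Thus $E_\infty$ has dimension at most $d$.

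The points of $I$ at which $F_0$ is differentiable are covered by the sets
\[
\{y\in I:|F_0(y')-F_0(y)|\le j|y'-y|\text{ for all }y'\},\qquad j=1,2,\dots.
\]
On each of these $F_0$ is Lipschitz. Since $q=F_0(\theta_q)$, the $s$-regular levels with $\theta_q\in E_\infty$ also form a set of dimension at most $\max(d,0)$.

\emph{Step 2: efficiency elsewhere.} Let $q$ be $s$-regular with $\theta=\theta_q\notin E_\infty$. Constants may now depend on $\theta$. Condition (i) of Theorem~\ref{th:exp} holds with $\eta_1=\eta_0$, because $\eps$ and $|\mu_2|$ are $o_P(1)$. By Markov's inequality,
\begin{equation}\label{eq:pot}
\Pi_\ell\mu(\theta)=o_P(N^m).
\end{equation}
Put $\omega_N=N^{b-m/2-1/2}\le1$. This equals $N^{m/2-a}$ if $\kappa=1$ and $N^{-a}$ if $\kappa=2$.

For $y\in I$, apply Lemma~\ref{lem:drift} at scale $\ell'=\ell+|y-\theta|$, using (\ref{eq:d1}) if $\kappa=1$ and (\ref{eq:d2}) if $\kappa=2$. The triangle inequality gives $\Pi_{\ell'}\mu(y)\le\Pi_\ell\mu(\theta)$. By (\ref{eq:pot}), the first term of the bound is $o_P(N^{m-a-b})$ if $\kappa=1$ and $o_P(N^{m/2-a-b})$ if $\kappa=2$. Both are $o_P(n^{-1/2})$.

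If $\kappa=2$, the second term is $C\eps\ell'=o_P(\omega_N)\ell'$. If $\kappa=1$, differentiability at $\theta$ gives $P(|\xi_0-\theta|\le t)\le Ct$ for all $t>0$. The second term is then at most
\[
C\big\{\ell'\,\nu([\theta-3\ell',\theta+3\ell'])\big\}^{1/2}\le C\ell'\{\Pi_\ell\nu(\theta)\}^{1/2}=o_P(\omega_N)\ell'.
\]
In both cases, uniformly in $y\in I$,
\begin{equation}\label{eq:unif}
|B_h(y)|\le o_P(n^{-1/2})+o_P(\omega_N)(\ell+|y-\theta|).
\end{equation}

If $\gamma=b-m/2$, then $\omega_N\ell=N^{-1/2}$, and (\ref{eq:unif}) gives condition (ii) with $R_n=0$. Otherwise $\gamma=1/(2s)$ and $\ell\asymp h$. In that case (\ref{eq:unif}) still suffices for $|y-\theta|\ge\ell$. For $|y-\theta|<\ell$, apply Lemma~\ref{lem:drift} at scale $h$, where the second term is absent. Since $\Pi_h\mu(y)\le C\,\Pi_\ell\mu(\theta)$ for these $y$, we get $|B_h(y)|=o_P(n^{-1/2})$ uniformly. So (ii) holds again, and Theorem~\ref{th:exp} gives efficiency.

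Finally, $d<0$ means that $3m/2>b$ or $m>1/(2s)$, which is (\ref{eq:region}).
\end{proof}

\subsection{Theorem~\ref{th:low}}

\begin{proof}
We draw $P_0$ at random in stages. Stage $k$ moves all quantiles with levels in a Cantor set by much more than $n_k^{-1/2}$, in a direction that $n_k$ observations cannot detect.

\emph{Step 1: scales and levels.} For integers $0=n_0<n_1<n_2<\cdots$ and $k\ge1$, put $L_k=\log n_k$ and
\[
t_k=L_kn_k^{m/2-b},\qquad \ell_k=L_k^2n_k^{-\gamma},\qquad p_k=L_k^4n_k^{-\gamma d}.
\]
Let $w_k$ be a rational number between $\frac12n_k^{b-m/2-1/2}$ and $n_k^{b-m/2-1/2}$. These four quantities tend to zero as $n_k\to\infty$, and
\begin{equation}\label{eq:par}
\frac{t_k}{\ell_k}\le\frac1{L_k},\qquad
\frac{L_k}{2\sqrt{n_k}}\le w_kt_k\le\frac{\ell_k^s}{L_k},\qquad
\frac{\ell_k}{p_k}=\frac{n_k^{-m}}{L_k^2}.
\end{equation}
Every smallness requirement below is met by taking $n_1$ large and each $n_k$ large in terms of its predecessors. In particular, we arrange that $\sum_k(w_k+1/L_k)$ is as small as needed, that $w_kt_k\le\ell_k/24$, and that $\sum_{j>k}w_jt_j\le w_kt_k/2$.

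Let $A_0=(1/3,2/3)$ and $\ell_0=1/3$. Consider the open intervals of length $\ell_k$ centered at the points of $1/2+p_k\mathbb Z$. Let $A_k$ be the union of those that lie in the middle third of a component of $A_{k-1}$. Its Lebesgue measure satisfies $|A_k|\le\ell_k/p_k$. The compact set $\mathcal C=\bigcap_kA_k$ contains $1/2$.

Each component of $A_{k-1}$ contains at least $\ell_{k-1}/(6p_k)$ components of $A_k$. Dividing mass equally among them defines a probability measure $\pi$ on $\mathcal C$. A component of $A_k$ has mass at most $\pi_k$, where $\pi_0=1$ and $\pi_k=6\pi_{k-1}p_k/\ell_{k-1}$. We may assume that $\pi_k\le L_kp_k$. Then, for each $0<d'<d$, we have $\pi_k\le\ell_k^{d'}$ for large $k$. An interval of length $x\in[\ell_k,\ell_{k-1})$ meets at most $x/p_k+2$ components of $A_k$. For large $k$ its mass is at most
\[
6\pi_{k-1}x/\ell_{k-1}+2\pi_k\le8x^{d'}.
\]
Summing over a cover shows that every set of positive $\pi$-measure has dimension at least $d$.

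\emph{Step 2: the distribution.} Independently for each $k$, draw a fair sign $\lambda_k$ and a function $\sigma_k:[0,1]\to\{-1,1\}$ as follows. Divide $[0,1]$ into $J_k\ge10n_k^2$ equal cells, where $J_k(1\pm w_k)/2$ are integers. Set $\sigma_k=1$ on a uniformly chosen collection of $J_k(1+\lambda_kw_k)/2$ cells, and $\sigma_k=-1$ on the rest. Thus $\int\sigma_k=\lambda_kw_k$. We call the law of all these draws the prior.

Put $S_k=\sum_{j\le k}\lambda_jw_jt_j$, with limit $S_\infty$, and let $W_k=A_k-S_{k-1}$ be the translate of $A_k$. The sets $W_k$ are decreasing. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Define
\[
g_k(y)=t_k\sum_c\chi\{(y-c)/\ell_k\},
\]
where $c$ ranges over the centers of the components of $W_k$. By (\ref{eq:par}) we may assume that $\sum_k\sup|g_k'|\le1/2$.

Let $U,V_1,V_2,\dots$ be independent and uniform on $[0,1]$, and abbreviate $\sigma_k(V_k)$ to $\sigma_k$. Let $Y$ be the unique solution of
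\begin{equation}\label{eq:Y}
Y+\sum_k\sigma_kg_k(Y)=U.
\end{equation}
The left side is an increasing bijection of $[0,1]$, with slope in $[1/2,3/2]$. Take $X=(U,V_1,V_2,\dots)$ if $\kappa=1$, and $X=(V_1,V_2,\dots)$ if $\kappa=2$. Either vector can be encoded as one real covariate. Set
\begin{equation}\label{eq:e}
e_0(X)=\frac12\prod_k(1+\lambda_kw_k\sigma_k)^{-I_k},
\end{equation}
where $I_k=\one(Y\in W_k)$ if $\kappa=1$, and $I_k=1$ if $\kappa=2$. This is a function of $X$ in both cases, since $X$ determines $Y$ when $\kappa=1$. It lies in $[1/4,3/4]$ because $\sum w_k$ is small. Draw $M$ with success probability $e_0(X)$, independently of $Y$ given $X$. If $\kappa=2$, the conditional density of $Y$ on $[0,1]$ lies in $[1/2,3/2]$.

For $y\in[0,1]$,
\[
F_0(y)=y+\sum_k\lambda_kw_kg_k(y).
\]
By (\ref{eq:par}), the derivatives of $w_kg_k$ up to order $\lfloor s\rfloor$ are bounded by $C/L_k$. Its Taylor remainder of that order, at increment $t$, is $o(|t|^s)$ and is bounded by $C|t|^s/L_k$. Dominated convergence gives an expansion of $F_0$ with remainder $o(|t|^s)$. Also $F_0'\ge1/2$ and $|F_0(y)-y|<1/12$. So every level in $(1/3,2/3)$ is $s$-regular.

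If $q\in\mathcal C$, the point $q-S_\infty$ is within $\ell_k/6+\frac32w_kt_k\le\ell_k/4$ of a center of $W_k$, for every $k$. Hence $g_k(q-S_\infty)=t_k$ for every $k$, and
\begin{equation}\label{eq:shift}
\theta_q=q-S_\infty\qquad(q\in\mathcal C).
\end{equation}

\emph{Step 3: the fits.} We first record an invariance.
\begin{quote}
($*$) The event $\{Y\in W_j\}$ is unchanged if any of $\sigma_j,\sigma_{j+1},\dots$ in (\ref{eq:Y}) are reversed or set to zero.
\end{quote}
Indeed, $g_j,g_{j+1},\dots$ vanish outside $W_j$. A solution outside $W_j$ for one choice is thus the solution for every choice.

Let $P^{(k)}$ be the distribution obtained by keeping only stages $1,\dots,k$ in (\ref{eq:Y}) and (\ref{eq:e}), and let $Y^{(k)}$ be its outcome. For $n_{k-1}<N\le n_k$, let $\hat\eta_N$ be the nuisance pair of $P^{(k-1)}$. The slope bound gives $|Y^{(k-1)}-Y|\le2\sum_{j\ge k}g_j(Y)$. Since $Y$ has a bounded density,
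\[
r\le C\sum_{j\ge k}t_j|A_j|^{1/2}\le C\sum_{j\ge k}n_j^{-b}\le CN^{-b}.
\]
By ($*$), the factors with $j<k$ in (\ref{eq:e}) are the same in $e_0$ and $\hat e_N$. So $\eps\le C\sum_{j\ge k}w_j\|I_j\|$. If $\kappa=1$, then $w_j\le n_j^{m/2-a}$ and $\|I_j\|\le Cn_j^{-m/2}$. If $\kappa=2$, then $w_j\le n_j^{-a}$. In both cases $\eps\le CN^{-a}$, which completes part (a).

The same coupling bounds the total variation distance between $P_0$ and $P^{(k)}$ by $C|A_{k+1}|+C\sum_{j>k}w_j$. We may take this to be at most $n_k^{-2}$.

\emph{Step 4: the sign $\lambda_k$ is hidden.} Fix the stages before $k$. This fixes $W_k$, $g_k$ and all $\hat\eta_N$ with $N\le n_k$. Given $\lambda_k$, consider the law of $n_k$ observations from $P^{(k)}$, averaged over the function $\sigma_k$.

Compare it with the law in which each observation receives a fresh independent sign $\sigma$, equal to $\pm1$ with probability $(1\pm\lambda_kw_k)/2$. Two observations share a cell with probability at most $n_k^2/(2J_k)$. Sampling the signs without replacement differs from sampling with replacement by at most the same amount. The total variation distance between the two laws is thus at most $n_k^2/J_k\le1/10$.

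The law with fresh signs does not depend on $\lambda_k$. To see this, fix $U,V_1,V_2,\dots$. By ($*$), the indicators $I_1,\dots,I_k$ do not depend on $\sigma$. If $I_k=0$, then $Y$ and the propensity score depend on neither $\sigma$ nor $\lambda_k$. If $I_k=1$, the probability that $M=1$ and $\sigma=\pm1$ is
\[
\frac{1\pm\lambda_kw_k}{2}\cdot\frac{\hat e_{n_k}(X)}{1\pm\lambda_kw_k}=\frac{\hat e_{n_k}(X)}2 .
\]
In either case the measure $P(M=1,\,Y\in\cdot\mid X)$ is free of $\lambda_k$, and therefore so is $P(M=0\mid X)$. It follows that the two mixtures, for $\lambda_k=1$ and $\lambda_k=-1$, are within $1/5$ of each other in total variation.

\emph{Step 5: failure at infinitely many stages.} Fix $q\in\mathcal C$. Let $\alpha_k(q)$ be the probability, for a sample from $P^{(k)}$, that
\[
|T_{n_k}(q)-(q-S_k)|\ge w_kt_k .
\]
It depends only on stages $1,\dots,k$. Given the earlier stages, the two possible values of $q-S_k$ differ by $2w_kt_k$. By Step 4, the conditional prior mean of $\alpha_k(q)$ is at least $(1-1/5)/2=2/5$. Hence $\alpha_k(q)\ge1/4$ has conditional prior probability at least $1/5$. This holds for every $k$ and every past, so almost surely $\alpha_k(q)\ge1/4$ infinitely often.

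For each such $k$, (\ref{eq:shift}) and the last bound of Step 3 give
\[
P_0\{|T_{n_k}(q)-\theta_q|\ge w_kt_k/2\}\ge1/4-1/n_k .
\]
Since $\sqrt{n_k}\,w_kt_k\to\infty$, the procedure is not $\sqrt n$-consistent at $q$. By Fubini's theorem, for almost every draw from the prior this happens both at $q=1/2$ and at $\pi$-almost every $q$. Any such draw proves part (b), by Step 1.
\end{proof}

\subsection{Theorem~\ref{th:mm}}

\begin{proof}
\emph{Upper bound.} Let $\beta=\sup_I|F_{0,h}+B_h-F_0|\le Ch^s+\sup_I|B_h|$ and $\theta=\theta_{1/2}$. Suppose that $|y-\theta|\ge4\beta$ and $\one\{\hat F_h(y)<1/2\}\ne\one(y<\theta)$. Then $|\Gn(y)|\ge|y-\theta|/4$. Chebyshev's inequality gives
\[
E|\hat\theta_{1/2}-\theta|\le8\beta+\int\min\{1,C/(nt^2)\}\,dt\le C(\beta+n^{-1/2}).
\]
With $h=0$ and $\ell=r^{2/3}$, Lemma~\ref{lem:drift} gives $\beta\le C(\eps r/\ell+\eps\sqrt\ell)$ if $\kappa=1$, and $\beta\le C(\eps r/\sqrt\ell+\eps\ell)$ if $\kappa=2$. Both are $C\eps r^{\kappa/3}$.

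With $\ell=h>0$, the same lemma gives $|B_h|\le C\Omega_\kappa(h)$, where
\[
\Omega_1(h)=\min\{\eps r/h,\;r/\sqrt h\},\qquad\Omega_2(h)=\eps r/\sqrt h .
\]
The term $r/\sqrt h$ comes from $|w|\le C$, the Cauchy--Schwarz inequality, and $E(h+|\xi_0-y|)^{-2}\le C/h$. Let $\ell_*\le1$ solve $\ell_*^s=\Omega_\kappa(\ell_*)$. The choice $h=\ell_*/16$ gives $\beta\le C\ell_*^s$. Solving for $\ell_*$ shows that $\min\{\eps r^{\kappa/3},\ell_*^s\}=\rho_\kappa$.

\emph{Lower bound.} Use a single stage of the preceding construction. Let $\ell=\max\{r^{2/3},\ell_*\}$, and let $W_1$ be one interval of length $\ell_1=\ell/4$ centered at $1/2$. For a small $c>0$, take $t_1=cr/\sqrt\ell$. Take $w_1$ rational and within a factor of two of $c\min\{1,\eps/\sqrt\ell\}$ if $\kappa=1$, or of $c\eps$ if $\kappa=2$. Let $\hat\eta$ be the nuisance pair of $P^{(0)}$.

We have $t_1\le c\ell$ and $w_1t_1\asymp c^2\Omega_\kappa(\ell)\le c^2\ell^s$. By the bounds of Step 3, the errors are at most $Cc\eps$ and $Ccr$. So every draw belongs to $\mathcal P_\kappa(\hat\eta)$ when $c$ is small. The median is $1/2-\lambda_1w_1t_1$, and by Step 4 the two mixtures are within $1/5$ in total variation when $J_1\ge10n^2$. The minimax risk is therefore at least a constant times
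\[
\Omega_\kappa(\ell)=\min\{\Omega_\kappa(r^{2/3}),\ell_*^s\}=\rho_\kappa .
\]
For $\kappa=1$, the last equality uses $r^{2/3}\ge r^{2s/(2s+1)}$.

For the term $n^{-1/2}$, let $X$ take two values, labeled $\pm1$. Put $e_0=1/2$ and $G_0(y\mid x)=y+cx\chi(4y-2)$ on $[0,1]$, and take $\hat\eta=\eta_0$. The two laws with $P_0(X=1)=1/2\pm c/\sqrt n$ belong to the class. Their medians differ by a constant times $n^{-1/2}$, and the Kullback--Leibler divergence between the laws of the samples is $O(c^2)$. The two-point bound completes the proof.
\end{proof}

\subsection{Proposition~\ref{pr:aipw}}

\begin{proof}
Put $w=N^{-a}/4$, $\ell=N^{-2b/3}/4$ and $g(y)=c\ell\chi\{(y-1/2)/\ell\}$, with $c$ small enough that $|g'|\le1/2$. Take
\[
\hat e(x)=\frac1{2(1+wx)},\qquad\hat G(y\mid x)=y-xg(y)\quad(0\le y\le1).
\]
Then $\eps\le Cw$ and $r\le C\ell^{3/2}$, as required. By Lemma~\ref{lem:eif}, $B=wg$. Since $(X,M)$ takes four values, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup|\hat F-F_0-wg|=O_P(n^{-1/2})$. On $[0,1]$, the function $F_0+wg$ has slope at least $1/2$, and it equals $1/2$ at $1/2-cw\ell$. Thus $\tilde\theta=1/2-cw\ell+O_P(n^{-1/2})$, where $w\ell\asymp n^{-(a+2b/3)}\gg n^{-1/2}$.
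\end{proof}

\end{document}
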